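\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\myparagraph}[1]{\vspace{6pt}\noindent\textbf{#1}}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\mathrm{vol}}

\title{The exact convergence rate of Wasserstein barycenters\\ on random geometric graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein barycenters on a manifold are often computed on a neighborhood graph, with entropic regularization and with hop counts in place of geodesic distances. The existing guarantee keeps the supports fixed and degenerates exponentially as the regularization vanishes. We determine how far the computed barycenter is from the true one, which is continuous and unregularized. Take $N$ points from a smooth non-uniform density on a closed manifold of dimension $k\geq2$, a connection radius $h$ and a regularization $\epsilon\geq 0$. Assume only that one input measure has a bounded density. We show that the worst-case $W_1$ error is
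\[
\sqrt h+(Nh^k)^{-2/(k+1)}+\sqrt\epsilon ,
\]
with upper and lower bounds that match up to logarithms. The best tuning gives $N^{-2/(5k+1)}$. The proof rests on a general stability theorem: barycenters are Lipschitz functions of the Riemannian metric, without any condition on the curvature or on the regularity of transport maps.
\end{abstract}

\section{Introduction}

Data in shape analysis and machine learning often take the form of measures on a curved space that is known only through a graph. Optimal Transport (OT) provides a natural way to average such measures, the Wasserstein barycenter (WB) \cite{AC,KP,Sol}. A simple way to compute it is to move the measures to the vertices, to take the squared number of hops as a cost, and to add an entropic term \cite{CD}. Each of these operations changes the answer. One would like to know the total error, and how to choose the graph and the regularization to make it small.

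Theveneau and Keriven \cite{TK} studied this procedure on random geometric graphs. Their bound compares two discrete regularized barycenters with a fixed support, and its constant is exponential in $1/\epsilon$. They found it loose in experiments, and they left open the link with the continuous barycenter of \cite{KP}.

In this paper, we settle both points for the quadratic cost, by finding the order of the worst-case distance between the graph barycenter and the continuous one (Theorem~\ref{thm:main}). Three effects contribute. Entropy blurs the barycenter at scale $\sqrt\epsilon$. Rounding distances to whole hops blurs it at scale $\sqrt h$, which is much larger than an edge. Finally, hops are slightly shorter where the sample is sparser, and this displaces the barycenter by $(Nh^k)^{-2/(k+1)}$. The last effect carries no square root, and a stability estimate in the uniform norm of the cost does not detect this. We therefore split the error on the cost into a smooth change of metric, to which the response is Lipschitz, and a rough remainder.

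\myparagraph{Outline.} Sec.~\ref{sec:background} recalls discrete and continuous barycenters. Sec.~\ref{sec:stab} contains the stability theorem, and Sec.~\ref{sec:rg} the rate on random geometric graphs. The proofs are completed in the Appendix.

\myparagraph{Related Work.} H\"older stability of Euclidean WBs with respect to the inputs was proved in \cite{CDM}. M\'erigot \cite{Mer} obtained the sharp exponent for Brenier maps from a bounded density. Han and Zhu \cite{HZ} extended it to Euclidean multi-marginal problems, and also treated uniform perturbations of the cost. Two-marginal transport on curved spaces is studied in \cite{KLM,HZ2}. We borrow three ideas from these works: averaging the oscillation of a potential \cite{CDM2,Mer}, integrating along geodesics \cite{KLM}, and controlling the barycenter before the other inputs \cite{HZ}. Their estimates are of H\"older type. To our knowledge, the Lipschitz dependence on the metric is new.

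Hop counts are known to approximate geodesic distances \cite{ACPV,Ker}. For uniform samples this holds, after rescaling, down to the percolation threshold \cite{DGM}. The exponent $2/(k+1)$ appears in upper bounds on hop counts for uniform samples in \cite{DMPP,DDHM}. We need the next term of the expansion, on a manifold and for a variable density. It is a conformal change of metric, as is the leading term for power-weighted paths \cite{HDH}. We derive it from a directed percolation model of the kind used for the randomly forced Burgers equation. The shear invariance of such models \cite{BCK,Bak} and the doubling argument for their means \cite{Alex} are classical.

\myparagraph{Notations.} Throughout, $\M\subset\R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $k\geq2$, with induced metric $g$, distance $d$ and volume $\vol$. Tangent vectors are seen in $\R^D$, whose norm is $\|\cdot\|$. The $C^1$ norm of a tensor is taken with respect to $g$, and $W_1$ is the $1$-Wasserstein distance for $d$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and the letter $c>0$ involve constants that depend only on $\M$ and on the bound $\Lambda$ and density $q$ introduced below. We write $L=\log N$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $o(N^{-A})$ for every $A$.

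\section{Background on Optimal Transport}\label{sec:background}

Let $\V$ be a finite set and $C$ a cost matrix on $\V\times\V$. For probability vectors $a,b$ and $\epsilon\geq0$, set
\[
W_C^\epsilon(a,b)=\min_T\ \langle T,C\rangle-\epsilon H(T),\qquad H(T)=-\sum_{x,y}T(x,y)\log T(x,y),
\]
where $T$ runs over the couplings of $a$ and $b$. Given inputs $b_1,\dots,b_S$ and positive weights $\lambda_s$ of sum one, a discrete barycenter is, as in \cite{TK}, a solution of
\begin{equation}\label{eq:discrete}
\min_a\ \sum_s\lambda_sW_C^\epsilon(a,b_s).
\end{equation}

In the continuous problem, the data are $\Theta=\{\lambda_s,\nu_s\}_{s=1}^S$, where the $\nu_s$ are probability measures on $\M$. For a metric $\tilde g$ with $2$-Wasserstein distance $W_{2,\tilde g}$, let
\[
B_{\tilde g}(\mu)=\frac12\sum_s\lambda_sW_{2,\tilde g}^2(\mu,\nu_s).
\]
We denote by $\mathcal C_\Lambda$ the class of all $\Theta$ such that
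\[
\lambda_1\geq1/\Lambda\qquad\text{and}\qquad\nu_1\leq\Lambda\,\vol .
\]
The number $S\geq1$ and the other inputs are arbitrary. For $\Theta\in\mathcal C_\Lambda$, the functional $B_g$ has a unique minimizer $\mu^\Theta$ \cite{KP}. This is the barycenter that we want to recover.

For a function $f$, let $f^c(y)=\min_x\{d(x,y)^2/2-f(x)\}$. By the duality theorem of \cite{CE}, $\min B_g$ is the maximum of $\sum_s\lambda_s\int f_s^c\,d\nu_s$ over continuous $f_s$ with $\sum_s\lambda_sf_s=0$, and this maximum is attained. Take a maximizer and put $\psi_s=f_s^c$ and $\phi_s=\psi_s^c\geq f_s$. These functions are Lipschitz and satisfy
\begin{equation}\label{eq:dual}
\psi_s=\phi_s^c,\qquad\phi_s=\psi_s^c,\qquad\sum_s\lambda_s\phi_s\geq0,\qquad\sum_s\lambda_s\int\psi_s\,d\nu_s=\min B_g .
\end{equation}

\section{Stability with respect to the metric}\label{sec:stab}

Our first result handles two kinds of error at once: a smooth deformation of the metric, and a lack of optimality of arbitrary origin.

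\begin{theorem}\label{thm:stab}
Let $\Theta\in\mathcal C_\Lambda$, and let $\tilde g$ be a smooth metric with $\|\tilde g-g\|_{C^1}\leq\sigma\leq1/2$. If $B_{\tilde g}(\mu)\leq\min B_{\tilde g}+\delta$, then
\[
W_1(\mu,\mu^\Theta)\lesssim\sigma+\sqrt\delta .
\]
\end{theorem}

The constant does not depend on $S$. The supports may be disconnected, the transport maps may be discontinuous, and mass may travel as far as the cut locus. Near the cut locus the two distance functions need not be close in Lipschitz norm. For this reason we compare whole geodesics and not only their endpoints.

\myparagraph{Sketch of proof.} Curves are parametrized by $[0,1]$. Let $A(\gamma)=\frac12\int\|\dot\gamma\|^2$, and let $\tilde A$ be the same action for $\tilde g$. By gluing and measurable selection \cite{Vil}, there are random minimizing $\tilde g$-geodesics $\gamma_s$, with $\gamma_s(0)\sim\nu_s$ and a common endpoint $X\sim\mu$, such that $\sum_s\lambda_s\E\tilde A(\gamma_s)=B_{\tilde g}(\mu)$. Define $\bar\gamma_s$ and $\bar X$ in the same way for $g$ and $\mu^\Theta$. Couple the two families so that $\gamma_1(0)=\bar\gamma_1(0)$. The \emph{gaps} are
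\[
G_s(\gamma)=A(\gamma)-\psi_s(\gamma(0))-\phi_s(\gamma(1))\geq0,\qquad G=\sum_s\lambda_sG_s(\gamma_s).
\]
The next lemma, proved in the Appendix, shows that they control all the geodesics, including those issued from singular inputs.

\begin{lemma}\label{lem:gap}
With $\kappa=\sqrt{\E G}+\sigma$, we have $\sum_s\lambda_s\E\|\gamma_s-\bar\gamma_s\|_{C^1}\lesssim\kappa$.
\end{lemma}

By \eqref{eq:dual}, $\E G\leq\sum_s\lambda_s\E[A(\gamma_s)-A(\bar\gamma_s)]$. By the assumption on $\mu$, $\sum_s\lambda_s\E[\tilde A(\gamma_s)-\tilde A(\bar\gamma_s)]\leq\delta$. On curves of bounded speed, $\tilde A-A$ is $O(\sigma)$-Lipschitz for the $C^1$ norm. Lemma~\ref{lem:gap} therefore gives
\[
\E G\leq\delta+\sum_s\lambda_s\E\big[(\tilde A-A)(\bar\gamma_s)-(\tilde A-A)(\gamma_s)\big]\leq\delta+O(\sigma\kappa).
\]
Hence $\kappa^2\lesssim\delta+\sigma\kappa$, that is, $\kappa\lesssim\sigma+\sqrt\delta$. Since $W_1(\mu,\mu^\Theta)\lesssim\E\|X-\bar X\|\lesssim\kappa$, Theorem~\ref{thm:stab} follows.

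\section{Application: the rate on random geometric graphs}\label{sec:rg}

Let $\V$ consist of $N$ independent points with a smooth positive density $q$ on $\M$. Join $u,v\in\V$ when $\|u-v\|\leq h$, and let $SP(u,v)$ be the least number of edges in a path from $u$ to $v$. The degrees are of order $Nh^k$, and we set
\[
\eta=(Nh^k)^{-2/(k+1)} .
\]
The parameters $h$ and $\epsilon\geq0$ depend on $N$. We always assume that
\begin{equation}\label{eq:regime}
h\to0,\qquad\epsilon\to0,\qquad\eta L^4\to0 .
\end{equation}
The last condition says that the degrees grow faster than $\log^{2k+2}N$.

Let $\pi$ map each point of $\M$ to a nearest vertex. A \emph{graph barycenter} of $\Theta$ is a solution of \eqref{eq:discrete} with $C=(h\,SP)^2$ and $b_s=\pi_\#\nu_s$. We study the worst-case error
\[
\mathcal E_N=\sup\big\{W_1(a,\mu^\Theta):\ \Theta\in\mathcal C_\Lambda,\ a\text{ a graph barycenter of }\Theta\big\}.
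\]
The following theorem is our main result.

\begin{theorem}\label{thm:main}
With overwhelming probability,
\begin{equation}\label{eq:upper}
\mathcal E_N\lesssim\sqrt h+\eta L^2+\sqrt{\epsilon L}.
\end{equation}
If $q$ is not constant and $\Lambda\geq\Lambda_0(\M,q)$, then with overwhelming probability
\begin{equation}\label{eq:lower}
\mathcal E_N\gtrsim L^{-3}\big(\sqrt h+\eta+\sqrt\epsilon\big).
\end{equation}
\end{theorem}

If the $b_s$ are other approximations of the $\nu_s$ on $\V$, for instance sampled ones, the upper bound holds with the additional term $(\sum_s\lambda_sW_1(b_s,\nu_s))^{1/2}$.

\begin{corollary}\label{cor:rate}
Under the assumptions of \eqref{eq:lower}, the smallest error over all tunings \eqref{eq:regime} is $N^{-2/(5k+1)}$, up to logarithmic factors. It is reached for $h\asymp N^{-4/(5k+1)}$ and any $\epsilon\lesssim h$.
\end{corollary}

On a surface, one should thus use degrees of order $N^{3/11}$, for an error of order $N^{-2/11}$. Regularization at the level $\epsilon\asymp h$ does not affect this rate.

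\myparagraph{Sketch of proof.} To apply Theorem~\ref{thm:stab}, we must find the smooth metric that the graph approximates. Let $\Xi_1,\Xi_2,\dots$ be independent Poisson processes of unit intensity on $\R_+\times\R^{k-1}$. An \emph{$n$-path} is a choice of points $(\xi_j,\omega_j)\in\Xi_j$ for $0<j<n$. We set $\xi_0=0$ and $\omega_0=\omega_n=0$, and define its cost as
\[
\sum_{j=0}^{n-1}e_j,\qquad e_j=\xi_j+\tfrac12|\omega_{j+1}-\omega_j|^2 .
\]
After rescaling, the two terms of $e_j$ are the distances that a hop loses by falling short and by moving sideways. The minimal cost divided by $n$ converges in probability to a constant $c_k\in[1/4,\infty)$, see Lemma~\ref{lem:directed}. Define
\[
\theta(x)=c_k\big(Nh^kq(x)\big)^{-2/(k+1)},\qquad g_N=(1+\theta)^2g ,
\]
and let $d_N$ be the distance of $g_N$.

\begin{prop}\label{prop:hops}
Let $\tau=\eta\sqrt h\,L^2+\eta^2L^4+h^2$. There are constants $\ell_0,K>0$ such that, w.o.p., all distinct $u,v\in\V$ with $d(u,v)\leq\ell_0$ satisfy
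\begin{equation}\label{eq:local}
\Big\lceil\frac{d_N(u,v)-K\tau}{h}\Big\rceil\leq SP(u,v)\leq\Big\lceil\frac{d_N(u,v)+K\tau}{h}\Big\rceil ,
\end{equation}
and all $u,v\in\V$ satisfy
\begin{equation}\label{eq:global}
|h\,SP(u,v)-d_N(u,v)|\lesssim h+\eta^2L^4 .
\end{equation}
\end{prop}

The upper bound \eqref{eq:upper} is then Theorem~\ref{thm:stab} with $\tilde g=g_N$, $\sigma\asymp\eta$ and $\delta\asymp h+\eta^2L^4+\epsilon L$. Treating the whole error on the cost as rough would give $\sqrt{h+\eta}$, hence at best $N^{-1/(3k+1)}$.

The lower bound uses one example for each of the three effects.

\begin{prop}\label{prop:lower}
There are $c_0,\Lambda_0>0$ such that, for $\Lambda\geq\Lambda_0$, the following hold w.o.p.
\begin{enumerate}
\item[(a)] If $\epsilon\geq h^2$, then $\mathcal E_N\gtrsim\sqrt\epsilon$.
\item[(b)] If $\epsilon\leq h$ and $\eta L^2\leq c_0\sqrt h$, then $\mathcal E_N\gtrsim\sqrt h$.
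\item[(c)] If $h+\sqrt{\epsilon L}\leq c_0\eta$ and $q$ is not constant, then $\mathcal E_N\gtrsim\eta$.
\end{enumerate}
\end{prop}

In (a) and (b), one input oscillates at the scale of the blur. For (b), the point is that the graph midpoints of two vertices can fill a lens of width $\sqrt h$, and that any positive $\epsilon$ spreads the mass over it. In (c) the inputs are fixed, and the midpoints drift toward the region of lower density.

\section{Conclusion}

We have shown that barycenters computed from hop counts converge to the Riemannian barycenter, and we have found their worst-case rate up to logarithms. Several questions remain. For constant $q$, the metric $g_N$ is a multiple of $g$ and does not move the barycenter. The upper bound and Proposition~\ref{prop:lower}(a,b) still hold in that case, but we do not determine the exact order when $\eta$ dominates. Smooth inputs may suffer less from blurring than our examples do. Finally, we have not treated the costs $d^p$ for $p\neq2$, or graphs of bounded degree.

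\appendix
\section{Proofs}

We use freely that $\|x-y\|\leq d(x,y)\leq\|x-y\|+O(\|x-y\|^3)$ and that $\exp_yw=y+w+O(\|w\|^2)$. The integer $N$ is always large.

\subsection{Proof of Lemma \ref{lem:gap}}

\myparagraph{Estimates on geodesics.} Let $\gamma$ be a minimizing $\tilde g$-geodesic from $y$ to $x$. Its speed is $O(1)$. Its covariant acceleration for $g$ is $O(\sigma)$, because the two connections differ by $O(\sigma)$. By Gr\"onwall's lemma, for any $g$-geodesic $\bar\gamma$ of bounded speed and $t\in\{0,1\}$,
\begin{equation}\label{eq:gronwall}
\|\gamma-\bar\gamma\|_{C^1}\lesssim\|\gamma(t)-\bar\gamma(t)\|+\|\dot\gamma(t)-\dot{\bar\gamma}(t)\|+\sigma .
\end{equation}

Let $y'=\exp_yw$ with $\|w\|=d(y,y')$, and let $w_t$ be the parallel transport of $w$ along $\gamma$. The curve $t\mapsto\exp_{\gamma(t)}((1-t)w_t)$ joins $y'$ to $x$. By the first variation formula, its action is
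\[
A(\gamma)-\int_0^1\langle\dot\gamma,w_t\rangle\,dt+O(\|w\|^2)=A(\gamma)-\langle\dot\gamma(0),w\rangle+O(\sigma\|w\|+\|w\|^2).
\]
This action is at least $\psi_s(y')+\phi_s(x)$. The same argument applies at the other end of $\gamma$. So there is a constant $K_0$ such that, for all $x',y'\in\M$,
\begin{align}
\psi_s(y')&\leq\psi_s(y)+G_s(\gamma)-\langle\dot\gamma(0),y'-y\rangle+K_0(\|y'-y\|^2+\sigma^2),\label{eq:psi}\\
\phi_s(x')&\leq\phi_s(x)+G_s(\gamma)+\langle\dot\gamma(1),x'-x\rangle+K_0(\|x'-x\|^2+\sigma^2).\label{eq:phi}
\end{align}
For minimizing $g$-geodesics these inequalities hold with $\sigma=0$.

By \eqref{eq:dual}, $\E\sum_s\lambda_sG_s(\bar\gamma_s)+\E\sum_s\lambda_s\phi_s(\bar X)=0$. Both sums are nonnegative, so almost surely
\begin{equation}\label{eq:contact}
G_s(\bar\gamma_s)=0\ \text{ for all }s,\qquad\sum_s\lambda_s\phi_s(\bar X)=0 .
\end{equation}

\myparagraph{The first input.} Since $\psi_1=\phi_1^c$, every $y$ is the starting point of a minimizing $g$-geodesic with $G_1=0$. If $\psi_1$ is differentiable at $y$, which is true almost everywhere, then \eqref{eq:psi} forces the initial velocity of any such geodesic to be $-\nabla\psi_1(y)$. It also gives a constant $K_0'$ such that, for $r>0$ and unit $u\in T_y\M$,
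\[
R(y,u):=\psi_1(y)+r\langle\nabla\psi_1(y),u\rangle-\psi_1(\exp_yru)+K_0'r^2\geq0 .
\]
Integrate $R$ with $u$ uniform and $y$ distributed according to $\vol$. The linear term vanishes by symmetry. The two values of $\psi_1$ cancel, since the geodesic flow preserves the Liouville measure. The integral is therefore $K_0'r^2\vol(\M)$.

Let $y=\gamma_1(0)=\bar\gamma_1(0)$. Almost surely $\dot{\bar\gamma}_1(0)=-\nabla\psi_1(y)$, and \eqref{eq:psi} for $\gamma_1$ gives
\[
r\langle\dot\gamma_1(0)-\dot{\bar\gamma}_1(0),u\rangle\leq G_1(\gamma_1)+R(y,u)+O(r^2+\sigma^2).
\]
Take positive parts, average over $u$, and take expectations. As $\nu_1\leq\Lambda\vol$ and $G_1(\gamma_1)\leq\Lambda G$, we get $r\,\E\|\dot\gamma_1(0)-\dot{\bar\gamma}_1(0)\|\lesssim\kappa^2+r^2$. Letting $r\downarrow\kappa$ and using \eqref{eq:gronwall},
\begin{equation}\label{eq:first}
\E\|X-\bar X\|\lesssim\kappa .
\end{equation}

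\myparagraph{All inputs.} Let $v_s=\dot\gamma_s(1)$ and $\bar v_s=\dot{\bar\gamma}_s(1)$. By \eqref{eq:phi} and \eqref{eq:contact},
\[
R_s(x'):=\phi_s(\bar X)+\langle\bar v_s,x'-\bar X\rangle+K_0\|x'-\bar X\|^2-\phi_s(x')\geq0 .
\]
By \eqref{eq:dual} and \eqref{eq:contact},
\[
0\leq\sum_s\lambda_sR_s(x')\leq\Big\langle\sum_s\lambda_s\bar v_s,\,x'-\bar X\Big\rangle+K_0\|x'-\bar X\|^2 .
\]
Letting $x'\to\bar X$ shows that the tangent vector $\sum_s\lambda_s\bar v_s$ is zero. Hence $\sum_s\lambda_sR_s(x')\leq K_0\|x'-\bar X\|^2$.

Now apply \eqref{eq:phi} to $\gamma_s$, and express $\phi_s(x')-\phi_s(X)$ through $R_s$. Since $R_s(X)\geq0$,
\[
\langle\bar v_s-v_s,x'-X\rangle\leq G_s(\gamma_s)+R_s(x')+K_0\big(\|X-\bar X\|^2+\|x'-X\|^2+\sigma^2\big).
\]
Put $x'=\exp_Xru$, take positive parts, average over unit $u\in T_X\M$, and sum with weights $\lambda_s$. This controls the components of the $\bar v_s-v_s$ that are tangent at $X$. Their normal components are $O(\|X-\bar X\|)$. Letting $r\downarrow\sqrt G+\|X-\bar X\|+\sigma$, we obtain
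\[
\sum_s\lambda_s\|v_s-\bar v_s\|\lesssim\sqrt G+\|X-\bar X\|+\sigma .
\]
The lemma follows from \eqref{eq:first} and from \eqref{eq:gronwall} with $t=1$. \qed

\subsection{The directed model}

For an $n$-path, write $\Delta\omega_j=\omega_{j+1}-\omega_j$ and $\Sigma_j=\sum_{i<j}(e_i-c_k)$.

\begin{lemma}\label{lem:directed}
There is $c_k\in[1/4,\infty)$ such that the following hold w.o.p., uniformly in $2\leq n\leq N$, with $F=L^2\sqrt n$.
\begin{enumerate}
\item[(i)] Every $n$-path satisfies $\Sigma_j\geq|\omega_j|^2/(4n)-F$ and $\Sigma_n-\Sigma_j\geq-F$ for $0\leq j\leq n$.
\item[(ii)] Some $n$-path satisfies $\Sigma_n\leq F$, $\max_j\xi_j\leq L$, $\max_j|\Delta\omega_j|^2\lesssim L^3$ and $\sum_j|\Delta\omega_j|^2\leq2nL$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first cap the weights at a level $U\geq2$. Let $V_j(\omega)=\min(\xi,U)$ if $(\xi,\omega)\in\Xi_j$, and $V_j(\omega)=U$ otherwise. Define
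\[
Z_n^U(v)=\min\Big\{\sum_{0<j<n}V_j(\omega_j)+\frac12\sum_{0\leq j<n}|\Delta\omega_j|^2\Big\}-\frac{|v|^2}{2n}\ \in[0,nU],
\]
where the minimum is over all sequences with $\omega_0=0$ and $\omega_n=v$. It is attained, since $V_j$ is lower semicontinuous. The shear $\omega_j\mapsto\omega_j+jv/n$ shows that the law of $Z_n^U(v)$ does not depend on $v$. Let $m_n^U$ be its mean.

\emph{Concentration.} Changing one $\Xi_j$ changes $Z_n^U(v)$ by at most $U$. For $R\geq nU$, modifying the last step shows that $Z_n^U$ is $O(R)$-Lipschitz on $\{|v|\leq R\}$. The bounded differences inequality \cite{McD}, applied on a net of mesh $c/R$, gives
\begin{equation}\label{eq:conc}
\mathbb P\Big(\sup_{|v|\leq R}|Z_n^U(v)-m_n^U|\geq t+1\Big)\lesssim R^{2k}e^{-2t^2/(nU^2)} .
\end{equation}

\emph{The mean.} By concatenation, $m_n^U+U$ is subadditive. So $c^U=\lim m_n^U/n$ exists, and $m_n^U\geq nc^U-U$. The middle point of a minimizer for $Z^U_{2n}(0)$ has norm at most $2nU$. Cutting there and integrating \eqref{eq:conc} gives $m_{2n}^U\geq2m_n^U-O(U\sqrt{n\log(nU)})$. Summing over dyadic multiples of $n$,
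\begin{equation}\label{eq:mean}
|m_n^U-nc^U|\lesssim U\sqrt{n\log(nU)} .
\end{equation}

\emph{Removing the cap.} Let $\mathcal A$ be the event that, for all $0<j<n$ and $|v|\leq nU$, some $(\xi,\omega)\in\Xi_j$ satisfies $\xi+|\omega-v|^2<U$. Use a net of mesh $\sqrt U/4$ and cylinders of height $U/2$ and radius $\sqrt U/4$. Since $k\geq2$, this gives $\mathbb P(\mathcal A^c)\lesssim(nU)^ke^{-cU^{3/2}}$.

A minimizer for $Z_n^U(0)$ stays in the ball of radius $nU$. As a function of $\omega_j$, its cost is $V_j(\omega_j)+|\omega_j-v|^2$ plus a constant, where $v=(\omega_{j-1}+\omega_{j+1})/2$. On $\mathcal A$ it therefore has $V_j(\omega_j)<U$ for all $j$. It is then an $n$-path, and $Z_n^{2U}(0)=Z_n^U(0)$.

Take $n=\lceil e^{U^{5/4}}\rceil$. For large $U$ we get $m_n^{2U}-m_n^U\leq2nU\,\mathbb P(\mathcal A^c)\leq1$, so $c^{2U}-c^U\lesssim U^2/\sqrt n$ by \eqref{eq:mean}. Thus $c^U$ increases to a finite limit $c_k$, and $c_k-c^U\leq e^{-U^{5/4}/3}$ for large $U$.

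\emph{Proof of (i).} Now let $U=L$ and $n\leq N$, so that $n(c_k-c^L)\leq1$. By \eqref{eq:conc} and \eqref{eq:mean}, w.o.p.\ $|Z_j^L(v)-c_kj|\leq F$ for all $1\leq j\leq n$ and $|v|\leq N^2$. The same holds with the layers read backward from $n$. This proves (i) when $|\omega_j|\leq N^2$. Otherwise, the parts of the path before and after $j$ each cost at least $|\omega_j|^2/(2n)\geq|\omega_j|^2/(4n)+c_kn$.

\emph{Proof of (ii).} Take a minimizer for $Z_n^L(0)$. W.o.p.\ it is an $n$-path with $\xi_j\leq L$ and $\Sigma_n\leq F$. Consider a window of $l$ consecutive steps, with mean step $\bar\Delta$. Comparison with the straight segment gives $\sum|\Delta\omega_j-\bar\Delta|^2\leq2lL$ on that window. For the full window $\bar\Delta=0$, which gives the last bound in (ii). If a window is cut into two nearly equal halves, the mean step of each half is within $\sqrt{6L}$ of $\bar\Delta$. Iterating gives $|\Delta\omega_j|\leq\sqrt{6L}\,\lceil\log_2n\rceil$.

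\emph{Positivity.} By Campbell's formula and a Gaussian integration, the expected sum of $e^{-2\pi\,\mathrm{cost}}$ over all $n$-paths is $n^{-(k-1)/2}(2\pi)^{1-n}$. Since $e^{\pi/2}<2\pi$, the probability that some path costs at most $n/4$ tends to zero. Part (ii) with $N=n$ then gives $c_k\geq1/4$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:hops}}

Fix $x\neq y$ with $\ell=d(x,y)\leq\ell_0$. Let $\gamma$ be the unit speed geodesic with $\gamma(0)=x$ and $\gamma(\ell)=y$, and set
\[
J=J(x,y)=\int_0^\ell\big(1+\theta(\gamma(\zeta))\big)\,d\zeta .
\]
Until Step 6, we replace the sample by a Poisson process $\Pi$ of intensity $Nq\,\vol$, to which $x$ and $y$ are added, and we prove \eqref{eq:local} with $J$ in place of $d_N$. In these steps the hidden constants do not depend on $\ell_0$ or $K$, and all bounds are uniform in $x,y$.

Let $n_-=\lceil(J-K\tau)/h\rceil-1$ and $n_+=\lceil(J+K\tau)/h\rceil$. We must show that $n_-<SP(x,y)\leq n_+$. Let $n$ be one of these two integers. By \eqref{eq:regime}, $\tau=o(\eta+h)$, so $|nh-\ell|\lesssim\eta+h$ and $nh\leq2\ell_0$. The case $n\leq1$ is immediate, because $\eta h+h^3\lesssim\tau$. We assume $n\geq2$.

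\myparagraph{Step 1: independent layers.} Let $\mathcal N(E)$ be the set of points of $\M$ within Euclidean distance $h$ of a point of $E$. Take independent Poisson processes $\Pi_1,\dots,\Pi_n$ of intensity $Nq\,\vol$, and define
\[
\mathcal R_0=\emptyset,\qquad\mathcal R_1=\mathcal N(\{x\}),\qquad\mathcal R_{j+1}=\mathcal R_j\cup\mathcal N\big(\Pi_j\cap(\mathcal R_j\setminus\mathcal R_{j-1})\big).
\]
Let $\Pi$ coincide with $\Pi_j$ on $\mathcal R_j\setminus\mathcal R_{j-1}$ for $j<n$, and with $\Pi_n$ elsewhere. Each of these regions is determined by the earlier layers. Conditioning successively in the Laplace functional shows that $\Pi$ is Poisson with intensity $Nq\,\vol$. Moreover, $\mathcal R_j$ is the set of points that can be reached from $x$ in at most $j$ hops through $\Pi$.

W.o.p., $\Pi$ and every $\Pi_j$ meet all geodesic balls of radius $h/20$. We work on this event, and claim that $\mathcal R_{j+1}=\mathcal N(\Pi_j\cap\mathcal R_j)$. Two inclusions need to be checked.

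First, a point of $\mathcal N(\mathcal R_{j-1})$ is within $2h$ of a vertex reached in at most $j-2$ hops. Three more hops through $\Pi$ reach it, so it lies in $\mathcal R_{j+1}$. Second, any $z\in\mathcal R_j$ belongs to some $\mathcal N(\{z'\})\subset\mathcal R_j$. A point of $\Pi_j$ near the midpoint of $z$ and $z'$ shows that $z\in\mathcal N(\Pi_j\cap\mathcal R_j)$.

Consequently, $SP(x,y)\leq n$ if and only if there is a \emph{chain} from $x$ to $y$. By this we mean points $z_0=x,z_1,\dots,z_n=y$ with $\|z_{j+1}-z_j\|\leq h$ and $z_j\in\Pi_j$ for $0<j<n$.

\myparagraph{Step 2: coordinates.} Use Fermi coordinates $(\zeta,w)\in\R\times\R^{k-1}$ along $\gamma$, on a neighborhood of $x$ of fixed size, much larger than $\ell_0$. The metric is Euclidean up to a factor $1+O(|w|^2)$. For points at distance $O(h)$, the distance in $\R^D$ therefore equals the distance in coordinates up to a factor $1+O(|w|^2+h^2)$.

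In layer $j$ we use the \emph{lag} $t=jh-\zeta$ as first coordinate. For a large constant $K_1$, set
\begin{align*}
\mathcal K^-(w,w')&=\frac{|w'-w|^2}{2h}-K_1h(|w|^2+h^2),\\
\mathcal K^+(w,w')&=\frac{|w'-w|^2}{2h}+\frac{|w'-w|^4}{h^3}+K_1h(|w|^2+h^2).
\end{align*}
Let $z=(t,w)$ and $z'=(t',w')$ lie in consecutive layers. Their squared distance in coordinates is $(h-(t'-t))^2+|w'-w|^2$. Expanding it gives
\begin{align}
\|z'-z\|\leq h&\ \Longrightarrow\ t'-t\geq\mathcal K^-(w,w'),\label{eq:nec}\\
\mathcal K^+(w,w')\leq t'-t\leq h&\ \Longrightarrow\ \|z'-z\|\leq h.\label{eq:suf}
\end{align}
For \eqref{eq:suf} we used that $(1-a-4a^2-b)^2+2a\leq1-b/2$ whenever $a,b\geq0$ and $a+4a^2+b\leq1$.

Let $\mathcal D=\{|t|\leq t_*,\ |w|\leq3\ell_0\}$, where $t_*\geq|nh-\ell|$ is a large constant times $\eta+h$. Every chain from $x$ to $y$ stays in $\mathcal D$. Indeed, its points satisfy
\[
\max(|\zeta_j|,|w_j|)\leq d(x,z_j)\leq jh+O(h^2),\qquad|\ell-\zeta_j|\leq d(y,z_j)\leq(n-j)h+O(h^2).
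\]
Here $|w_j|$ is the distance to the axis. The bounds on $\zeta_j$ hold because $d(x,\cdot)^2$ and $d(y,\cdot)^2$ are convex along geodesics normal to $\gamma$, with zero derivative on the axis.

Finally, put $q_j=q(\gamma(jh))$ and $\chi(w)=1+K_1(t_*+|w|)$. On $\mathcal D$, the intensity of $\Pi_j$ lies between $Nq_j/\chi(w)$ and $Nq_j\chi(w)$.

\myparagraph{Step 3: an additive problem.} We introduce independent Poisson processes $P_j$ on $\R\times\{|w|\leq3\ell_0\}$, a kernel $\mathcal K$ and an interval $I$, as follows.
\begin{itemize}
\item For $n=n_-$, add points to obtain $P_j\supset\Pi_j\cap\mathcal D$ of intensity $Nq_j\chi(w)$. Take $\mathcal K=\mathcal K^-$ and $I=[0,\infty)$.
\item For $n=n_+$, thin in $\mathcal D$ and add points outside to obtain $P_j$ of intensity $Nq_j/\chi(w)$, with $P_j\cap\mathcal D\subset\Pi_j$. Take $\mathcal K=\mathcal K^+$ where $\mathcal K^+\leq h/10$, and $\mathcal K=+\infty$ elsewhere. Take $I=[0,h/10]$.
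\end{itemize}
Starting from $\mathcal H_1(w)=\mathcal K(0,w)$, define
\begin{align*}
P_j'&=\{(t-\mathcal H_j(w),w):(t,w)\in P_j\},\\
\mathcal H_{j+1}(w')&=\inf\{\mathcal H_j(w)+u+\mathcal K(w,w'):(u,w)\in P_j',\ u\in I\},
\end{align*}
with no shift where $\mathcal H_j(w)=+\infty$. The function $\mathcal H_j$ depends only on the earlier layers, and the shift preserves the intensity of $P_j$. Hence the family $(P_j')$ has the same law as $(P_j)$. Unrolling the recursion, with $u_0=0$ and $w_0=w_n=0$,
\begin{equation}\label{eq:additive}
\mathcal H_n(0)=\inf\Big\{\sum_{j<n}\big(u_j+\mathcal K(w_j,w_{j+1})\big):(u_j,w_j)\in P_j',\ u_j\in I\text{ for }0<j<n\Big\}.
\end{equation}

Let $\eta_j=(Nh^kq_j)^{-2/(k+1)}$ and $p_j=\sqrt{\eta_j}$. For $n=n_\pm$, substitute
\[
u=h\eta_j\,\chi(w)^{\pm1}\xi,\qquad w=hp_j\omega .
\]
This maps $P_j'\cap\{u\geq0\}$ to a process of unit intensity. We extend it independently to a process $\Xi_j$ on $\R_+\times\R^{k-1}$, and we work on the event of Lemma~\ref{lem:directed}.

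\myparagraph{Step 4: the cost of a path.} Consider an $n$-path with $\bar w:=\max_j|w_j|\leq3\ell_0$. Put
\[
Y=h\eta_{n-1}(\Sigma_n+2F)\geq0,\qquad Q=h\sum_{j<n}\eta_je_j .
\]
By Lemma~\ref{lem:directed}(i), $|\Sigma_j|\leq\Sigma_n+2F$ and $|\omega_j|^2\leq4n(\Sigma_n+2F)$. In particular,
\begin{equation}\label{eq:width}
\bar w^2\lesssim\ell_0Y .
\end{equation}
We have $c_kh\sum_{j<n}\eta_j=J-\ell+O(\eta^2+\eta h)$, $|\eta_j-\eta_{j-1}|\lesssim h\eta$ and $h\eta F\leq\tau$. Summation by parts gives
\begin{align*}
Q&=c_kh\sum_{j<n}\eta_j+h\eta_{n-1}\Sigma_n-h\sum_{0<j<n}(\eta_j-\eta_{j-1})\Sigma_j\\
&=J-\ell+(1+O(\ell_0))Y+O(\tau).
\end{align*}
In particular $Q\lesssim\eta+Y+\tau$. Next, since $\omega_0=\omega_n=0$,
\[
\sum_{j<n}|p_{j+1}\omega_{j+1}-p_j\omega_j|^2=\sum_{j<n}p_jp_{j+1}|\Delta\omega_j|^2-\sum_{0<j<n}(p_{j+1}-2p_j+p_{j-1})\,p_j|\omega_j|^2 .
\]
By smoothness of $q$, we have $p_{j+1}=(1+O(h))p_j$, and the second difference is $O(h^2p_j)$. Also $\chi(w_j)^{\pm1}=1+O(\eta+h+\bar w)$. Let $Q^\pm$ denote $\sum_j(u_j+\mathcal K^\pm(w_j,w_{j+1}))$ without the quartic term. Then
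\[
Q^\pm=Q+O\big((\eta+h+\bar w)Q+\bar w^2+h^2\big).
\]
Using $\bar w\leq3\ell_0$, $\bar w\eta\leq\bar w^2+\eta^2$ and \eqref{eq:width}, we conclude that
\begin{equation}\label{eq:cost}
Q^\pm=J-\ell+(1+O(\ell_0))Y+O(\tau).
\end{equation}
We fix $\ell_0$ so small that the coefficient of $Y$ lies in $[1/2,2]$.

\myparagraph{Step 5: the two bounds.} Let $n=n_-$, and suppose that there is a chain from $x$ to $y$. Its inner points belong to the $P_j$. By \eqref{eq:nec} and induction, $t_j\geq\mathcal H_j(w_j)$. So \eqref{eq:additive} and \eqref{eq:cost} give
\[
nh-\ell=t_n\geq\mathcal H_n(0)\geq J-\ell-O(\tau).
\]
For $K$ large this contradicts $n_-h<J-K\tau$. Hence $SP(x,y)>n_-$.

Let $n=n_+$, and take the path of Lemma~\ref{lem:directed}(ii). It has $Y\lesssim\tau$. The proof of \eqref{eq:width} did not use the restriction on $\bar w$, so $\bar w^2\lesssim\tau=o(1)$. Moreover,
\[
u_j\lesssim h\eta L=o(h),\qquad|w_{j+1}-w_j|\lesssim h\sqrt\eta\,|\Delta\omega_j|+h\bar w=o(h).
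\]
The path is therefore admissible in \eqref{eq:additive}, with finite cost. Its quartic terms add up to $O(\eta^2L^4+\bar w^4)=O(\tau)$. By \eqref{eq:cost}, for $K$ large,
\[
\mathcal H_n(0)\leq J-\ell+O(\tau)\leq nh-\ell\leq t_* .
\]

Here each infimum in the recursion is over a finite set. Following the minimizers backward gives points $(t_j,w_j)\in P_j$, with $t_0=0$ and $t_n=\mathcal H_n(0)$, such that
\[
0\leq\mathcal K^+(w_j,w_{j+1})\leq t_{j+1}-t_j\leq h/5,\qquad|w_{j+1}-w_j|^2\leq h^2/5 .
\]
These points lie in $\mathcal D$, hence in the $\Pi_j$. By \eqref{eq:suf} they form a chain. It ends on $\gamma$, at distance $t_+=nh-\ell-\mathcal H_n(0)\geq0$ beyond $y$. We remove this overshoot as follows.
\begin{itemize}
\item If $t_+\leq h/2$, add it to the lag of the last step. Then \eqref{eq:suf} still applies.
\item If $h/2<t_+\leq nh/2$, share it equally among the last $\lceil2t_+/h\rceil$ steps. Each receives between $h/4$ and $h/2$, and then has length at most $0.9h$ if $\ell_0$ is small. Replace each displaced inner point by a point of $\Pi_j$ within $h/20$.
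\item If $t_+>nh/2$, then $\ell<nh/2$. Take points of $\Pi_j$ within $h/20$ of $\gamma(j\ell/n)$.
\end{itemize}
In all cases we obtain a chain from $x$ to $y$. Hence $SP(x,y)\leq n_+$.

\myparagraph{Step 6: conclusion.} The process $\Pi$ has exactly $N-2$ points with probability $\gtrsim N^{-1/2}$. Conditioning on this event and taking a union bound over pairs of vertices transfers the result to $\V$.

We next check that
\begin{equation}\label{eq:JdN}
d_N(x,y)=J(x,y)+O(\eta^2)\qquad\text{when }d(x,y)\leq\ell_0 .
\end{equation}
Clearly $d_N\leq J$. Let $\tilde\gamma$ be a minimizing $g_N$-geodesic from $x$ to $y$. By \eqref{eq:gronwall}, the $g$-geodesic with the same initial velocity ends within $O(\eta)$ of $y$. Since $\exp_x^{-1}$ is Lipschitz on a small ball, $\tilde\gamma$ is $O(\eta)$-close in $C^1$ to $t\mapsto\gamma(t\ell)$. Its $g$-length is at least $\ell$, and $\|\theta\|_{C^1}\lesssim\eta$. Its $g_N$-length is thus at least $J-O(\eta^2)$. This proves \eqref{eq:JdN}, and \eqref{eq:local} follows after increasing $K$.

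For \eqref{eq:global}, note that $\tau\lesssim h+\eta^2L^4$, and that w.o.p.\ every ball of radius $h$ contains a vertex. Cut a minimizing $g_N$-geodesic into $O(1)$ pieces of length at most $\ell_0/2$, move their ends to nearby vertices, and apply \eqref{eq:local}. This gives the upper bound on $SP$. In particular, a shortest path in the graph can be cut into $O(1)$ pieces of at most $\ell_0/(2h)$ hops. Applying \eqref{eq:local} to them, with the triangle inequality for $d_N$, gives the lower bound. \qed

\subsection{Proof of Prop.~\ref{prop:lower}}

Partition $\M$ into cells of diameter at most $h/L$ and volume $\asymp(h/L)^k$, for instance the Voronoi cells of a net. By \eqref{eq:regime} and Chernoff's bound, w.o.p.\ every cell contains $\asymp N(h/L)^k$ vertices. We work on this event and on that of Proposition~\ref{prop:hops}. Then $d(x,\pi(x))\leq h/L$ for all $x$. If $E^+$ denotes the $h/L$-neighborhood of a Borel set $E$, then
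\begin{equation}\label{eq:count}
\#(\V\cap E)\lesssim N\vol(E^+),\qquad\#(\V\cap E^+)\gtrsim N\vol(E).
\end{equation}

Fix $o\in\M$, with $\nabla q(o)\neq0$ if $q$ is not constant, and let $o'=\pi(o)$. Fix a small $\rho_0\leq\ell_0/10$. Let $\rho=d_N(o,\cdot)$ and $\alpha\in\mathbb S^{k-1}$ be the polar coordinates of $g_N$ at $o$. Since $g_N\to g$ in $C^\infty$, all local geometric estimates for $g_N$ are uniform in $N$.

\myparagraph{An oscillating pattern.} Let $h\leq r=o(1)$, and let $\beta\in(0,1/2)$ be a constant. Let $\Omega\subset\mathbb S^{k-1}$ be the union of the caps of radius $\beta r$ centered on a maximal $r$-separated set. The uniform law on $\Omega$ has density $O(\beta^{1-k})$. It gives mass $O((tr)^{k-1})$ to every cap of radius $tr$ with $t\geq1$, uniformly in $\beta$. Set
\[
\Gamma=\{\rho_0/2\leq\rho\leq2\rho_0,\ \alpha\in\Omega\}.
\]
By \eqref{eq:count}, the $\beta r$-neighborhood of $\Gamma$ contains $O(\beta^{k-1}N)$ vertices. In (a) and (b) we will prove that
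\begin{equation}\label{eq:flat}
\|a\|_\infty\lesssim1/N,
\end{equation}
with a constant independent of $\beta$ and $\Lambda$. For $\beta$ small enough, at least half of the mass of $a$ then lies outside that neighborhood. Therefore
\begin{equation}\label{eq:far}
W_1(a,\mu)\geq\beta r/2\qquad\text{for every }\mu\text{ supported in }\Gamma .
\end{equation}
We fix such a $\beta$, and then $\Lambda_0$ so that the examples below belong to $\mathcal C_{\Lambda_0}$.

\myparagraph{Proof of (a).} Take $r=\sqrt\epsilon$ and $S=1$. Under $\nu_1$, let $\rho$ and $\alpha$ be independent and uniform on $[\rho_0,2\rho_0]$ and $\Omega$. Then $\mu^\Theta=\nu_1$ is supported in $\Gamma$, and
\[
a(x)=\sum_yb_1(y)\frac{e^{-C(x,y)/\epsilon}}{Z_y},\qquad Z_y=\sum_xe^{-C(x,y)/\epsilon}.
\]
Since every point is within $h/L$ of a vertex, $d/2\leq h\,SP\leq2d+h$. So $Z_y\gtrsim Nr^k$ by \eqref{eq:count}. For $t\geq1$, balls of radius $tr$ have $b_1$-mass $O((tr)^k)$. Hence $a(x)\lesssim N^{-1}\sum_{t\geq1}t^ke^{-(t-1)^2/4}$. This is \eqref{eq:flat}, and \eqref{eq:far} proves (a).

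\myparagraph{Proof of (b).} Take $r=\sqrt h$ and $r'=h+\sqrt\epsilon$, and suppose first that $\epsilon>0$. For $c_0$ small, $K\tau\leq h/100$. Let $S=2$, $\lambda_1=\lambda_2=1/2$ and $\nu_2=\delta_o$. Under $\nu_1$, let $\alpha$ be uniform on $\Omega$, and let $\rho$ be independent and uniform on
\[
[\rho_0,2\rho_0]\cap\bigcup_{j\in\mathbb N}\big[(2j-0.6)h,\,(2j-0.4)h\big].
\]
Let $m(y)$ be the point with coordinates $(\rho(y)/2,\alpha(y))$. Then $m_\#\nu_1$ minimizes $B_{g_N}$ and is supported in $\Gamma$. By Theorem~\ref{thm:stab}, it is within $O(\eta)=o(\sqrt h)$ of $\mu^\Theta$. So it suffices to prove \eqref{eq:flat}.

By \eqref{eq:local}, each $y$ in the support of $b_1$ has $SP(o',y)=2j$, where $j=j(y)$ is the index of the nearest interval above. For $x\in\V$, put $i=SP(o',x)$, $i'=SP(x,y)$ and
\begin{equation}\label{eq:excess}
E(x,y)=h^2(i^2+i'^2-2j^2)=h^2\big[(i-j)^2+(i'-j)^2+2j(i+i'-2j)\big]\geq h^2(i-j)^2 .
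\end{equation}
By \eqref{eq:global}, $h|i-j|\geq|\rho(x)-\rho(y)/2|-O(h)$, and
\[
E(x,y)\geq\rho(x)^2+d_N(x,y)^2-\rho(y)^2/2-O(h)\geq c\,d(x,m(y))^2-O(h).
\]
The last step is uniform convexity on the ball $\{\rho\leq4\rho_0\}$, and is immediate outside it. Since $E\geq0$ and $\epsilon\leq\min(r^2,r'^2)$, these two bounds give
\begin{equation}\label{eq:gauss}
e^{-E(x,y)/\epsilon}\lesssim\exp\Big(-c\,\frac{|\rho(x)-\rho(y)/2|^2}{r'^2}-c\,\frac{d(x,m(y))^2}{r^2}\Big).
\end{equation}

We next bound $Z_y=\sum_xe^{-E(x,y)/\epsilon}$ from below. For each integer $l$ with $h|l-j|\leq\sqrt\epsilon$, consider the set
\[
\big\{x:\ (l-0.25)h\leq\rho(x)\leq(l-0.15)h,\ \ |\alpha(x)-\alpha(y)|\leq c_1\sqrt h\big\}.
\]
Near $m(y)$, the function $\rho+d_N(\cdot,y)$ is smooth, and it is minimal on the geodesic from $o$ to $y$. On our set, therefore, $d_N(x,y)\leq\rho(y)-\rho(x)+O(c_1^2h)$. For a small constant $c_1$, \eqref{eq:local} shows that every vertex within $h/L$ of the set has $i\leq l$ and $i'\leq2j-l$. Such a vertex has $E\leq2\epsilon$. The sets have total volume $\gtrsim r'r^{k-1}$, so $Z_y\gtrsim Nr'r^{k-1}$ by \eqref{eq:count}.

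For any $x$ and $t\geq1$, the set of $y$ with $|\rho(x)-\rho(y)/2|\leq tr'$ and $d(x,m(y))\leq tr$ has $b_1$-mass $O(t^kr'r^{k-1})$. Put $\kappa_y(x)=e^{-E(x,y)/\epsilon}/Z_y$. Summing \eqref{eq:gauss} gives
\[
\bar a(x):=\sum_yb_1(y)\kappa_y(x)\lesssim1/N .
\]

It remains to compare $a$ with $\bar a$. Since $b_2=\delta_{o'}$, problem \eqref{eq:discrete} amounts to minimizing
\begin{equation}\label{eq:reduced}
\langle T,E\rangle-\epsilon H(T)-\epsilon H(a)
\end{equation}
over plans $T$ with second marginal $b_1$, where $a$ is the first marginal. The entropy has infinite slope at zero, so the minimizer is positive on $\V\times\operatorname{supp}b_1$. The first-order conditions read
\[
T(x,y)=\frac{b_1(y)\kappa_y(x)}{a(x)Z_y'},\qquad Z_y'=\sum_x\frac{\kappa_y(x)}{a(x)}\geq\frac1{\|a\|_\infty}.
\]
Summing over $y$ gives $a(x)^2\leq\|a\|_\infty\,\bar a(x)$. Thus $\|a\|_\infty\leq\|\bar a\|_\infty$, which proves \eqref{eq:flat}.

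The inputs do not depend on $\epsilon$. Any limit point of $a$ as $\epsilon\downarrow0$ is a graph barycenter for $\epsilon=0$ and satisfies \eqref{eq:flat}. This covers $\epsilon=0$.

\myparagraph{Proof of (c).} Again let $S=2$, $\lambda_1=\lambda_2=1/2$ and $\nu_2=\delta_o$. Choose $y_0$ close to $o$ such that $q$ increases strictly along the geodesic from $o$ to $y_0$. Let $\nu_1$ be uniform on a small fixed ball around $y_0$. Then $\mu^\Theta=(m_0)_\#\nu_1$, where $m_0(y)$ is the $g$-midpoint of $o$ and $y$. If the ball is small enough, $J(o,m_0(y))-J(m_0(y),y)\gtrsim\eta$ on it. By \eqref{eq:JdN},
\[
\int\rho\,d\mu^\Theta-\frac12\int\rho\,d\nu_1\gtrsim\eta .
\]

Define $E$ by \eqref{eq:excess}, with $j=SP(o',y)/2$, which may now be a half-integer. A graph barycenter $a$ is again the first marginal of a minimizer $T$ of \eqref{eq:reduced}. Compare $T$ with the plan that sends each $y$ to a middle vertex of a shortest path to $o'$. Since $0\leq H(T)+H(a)\leq3L$ for every plan,
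\[
\sum_{x,y}T(x,y)\,h^2(i-j)^2\leq\langle T,E\rangle\leq h^2/2+3\epsilon L .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:global},
\[
\Big|\int\rho\,da-\frac12\int\rho\,d\nu_1\Big|\lesssim h+\sqrt{\epsilon L}+\eta^2L^4\leq(c_0+o(1))\,\eta .
\]
The function $\rho$ is $2$-Lipschitz for $d$. For $c_0$ small, we get $W_1(a,\mu^\Theta)\gtrsim\eta$. \qed

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:rate}}

\myparagraph{Upper bound.} W.o.p., \eqref{eq:global} holds and $d(x,\pi(x))\leq h$ for all $x$. Let $b_s$ be any inputs on $\V$, and set
\[
\delta=h+\eta^2L^4+\epsilon L+\sum_s\lambda_sW_1(b_s,\nu_s).
\]
Every coupling satisfies $0\leq H(T)\leq2L$. By gluing, $W_{2,g_N}^2$ is $O(1)$-Lipschitz in each argument for $W_1$. So, for every probability vector $a$ on $\V$,
\[
\Big|\sum_s\lambda_sW_C^\epsilon(a,b_s)-2B_{g_N}(a)\Big|\lesssim\delta .
\]
Also $B_{g_N}(\pi_\#\mu)\leq B_{g_N}(\mu)+O(h)$ for every $\mu$. Any solution $a$ of \eqref{eq:discrete} therefore satisfies $B_{g_N}(a)\leq\min B_{g_N}+O(\delta)$. Since $\|g_N-g\|_{C^1}\lesssim\eta$, Theorem~\ref{thm:stab} gives $W_1(a,\mu^\Theta)\lesssim\eta+\sqrt\delta$. This proves \eqref{eq:upper}, and also the remark on other inputs.

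\myparagraph{Lower bound.} If $\eta L^2\leq c_0\sqrt h$, apply Proposition~\ref{prop:lower}(a) when $\epsilon\geq h$, and (b) otherwise. In both cases $\mathcal E_N\gtrsim\sqrt h+\eta+\sqrt\epsilon$.

Suppose that $\eta L^2>c_0\sqrt h$. By the definition of $\eta$, this forces $h\leq N^{-c}$. Hence $h\leq\sqrt h\,\eta L^2/c_0=o(\eta/L)$. If $\sqrt\epsilon\geq\eta/L$, part (a) gives
\[
\mathcal E_N\gtrsim\sqrt\epsilon\geq\eta/L\gtrsim\sqrt h/L^3 .
\]
Otherwise part (c) applies, and gives $\mathcal E_N\gtrsim\eta\gtrsim\sqrt\epsilon+\sqrt h/L^2$. This proves \eqref{eq:lower}.

\myparagraph{Best tuning.} The term $\sqrt h$ increases with $h$, while $\eta$ decreases. Both equal $N^{-2/(5k+1)}$ at $h=N^{-4/(5k+1)}$, and this choice satisfies \eqref{eq:regime}. The corollary follows. \qed

\end{document}
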